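# Computing the Stationary Distribution, Locally, *from Short Walks*

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Ozdaglar and Shah gave a local algorithm that compares the stationary probability $\pi_i$ of a state with a threshold $\Delta$. Its estimate is an approximate upper bound on $\pi_i$ for every Markov chain, with no assumption on mixing. However, it needs walks of length about $1/\max(\pi_i,\Delta)$, even on a chain that mixes in one step. We obtain the same guarantee, in the same model, from walks that can be exponentially shorter. With $q\approx\ln(1/\alpha)/(\epsilon^2\Delta)$, our algorithm takes $\tilde O(q)$ steps, in walks of length $\tilde O(t_{\rm mix}/g(q/t_{\rm mix}))$, where $g(s)=\sum_x\pi_x\min(1,s\pi_x)$. It needs no knowledge of $t_{\rm mix}$ or $g$. The main tool is a theorem showing that short independent walks can be spliced into long exact trajectories, even when they visit a vanishing fraction of the states. For every stationary distribution, we prove a lower bound that matches the walk length up to logarithmic factors.

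## 1 Introduction

Monte Carlo estimates of a stationary distribution are usually justified by a bound on the mixing time, which is seldom available. Lee, Ozdaglar and Shah [1] showed that one side of the guarantee needs no such bound. For any irreducible, aperiodic, positive recurrent Markov chain (MC), their main theorem gives an estimate $\hat\pi_i\ge\pi_i/(1+\epsilon)$ with probability $1-\alpha$. It bounds two resources: the total number of steps, and the number of times the walk length is doubled.

This paper concerns the second resource. Walk length is how [1] bounds the neighborhood that is explored. It also determines the number of rounds of access to the chain, because different walks can run in parallel but the steps of one walk cannot. The estimate in [1] is the reciprocal of an average walk length. So it can certify that $\pi_i\le\Delta$ only after some walk has taken $1/\Delta$ steps.

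We remove this restriction. The walk length can be governed by the mass $g$ of all the states that the walks discover together, instead of the mass of the single state $i$.

| | Theorems 3.1 and 3.2 of [1] | Theorem 3.1 below |
|---|---|---|
| Guarantee for every chain | $\hat\pi_i\ge\pi_i/(1+\epsilon)$ | $\hat\pi_i\ge\pi_i$ |
| Relative error on output 1 | $\epsilon(1+3\max_j\lvert Z_{ji}\rvert)$ | $\epsilon(1+Z_{ii})$ |
| Total steps | $\tilde O(\ln(1/\alpha)/(\epsilon^3\Delta))$ | $\tilde O(\ln(1/\alpha)/(\epsilon^2\Delta))$ |
| Walk length | $O(1/(\epsilon\Delta))$ | $\min\{O(1/(\epsilon\Delta)),\ \tilde O(t_{\rm mix}/g(q/t_{\rm mix}))\}$ |

Here $Z$ is the fundamental matrix. Consider, for example, a chain with $n$ states and polylogarithmic mixing time, and fix $\epsilon$ and $\alpha$. The walk length falls from $n$ to $\mathrm{polylog}(n)$ when $\Delta=1/n$. It falls from $n^{3/4}$ to $\tilde O(n^{1/4})$ when $\Delta=n^{-3/4}$.

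Our contribution is the last row of the table, the splicing theorem behind it, and the matching lower bound. The gains in the other rows come from a standard method of mean estimation.

**Related Work.** The extended version [2] of [1] also bounds the number of steps by $\tilde O(t_{\rm mix}\ln(1/\alpha)/(\epsilon^2\pi_i))$, with the same restriction on walk length. Later algorithms reduce the number of steps by using more information. Banerjee and Lofgren [3] explore the transition matrix backward from the target. Bressan, Peserico and Pretto [4] use reversibility and exact transition probabilities. Ben-Hamou, Oliveira and Peres [5] count intersections of walks on undirected graphs with visible degrees. Their guarantees require the walks to be long enough relative to the mixing properties of the chain. We use only sampled transitions, and our upper bound on $\pi_i$ is valid for every chain.

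Building long walks from short ones is a known idea. It appears in time-parallel simulation [6], which joins segments at recurring states, and in the stitching algorithms of Das Sarma, Gollapudi and Panigrahy [7], Łącki et al. [8], and Kapralov et al. [9]. The stitching algorithms prepare segments at all nodes, or at a sample of the whole node set, so their work grows with the graph. Our walks all start at $i$, and our bound on their total length does not depend on the chain.

Exactness of the splicing rests on the representation of a chain by stacks, as used by Diaconis and Fulton [10] and Wilson [11]. The use of collisions among parallel paths recalls the collision search of van Oorschot and Wiener [12]. The logarithmic statistic in our estimator follows Catoni [13] and the betting approach to confidence bounds [14].

## 2 Setup, problem statement & algorithm

Let $\{X_t\}$ be an irreducible, aperiodic, positive recurrent MC on a countable set $\Sigma$ of states, also called nodes. Write $P$ for its transition matrix, $\pi$ for its stationary distribution, and $T_i=\inf\{t\ge1:X_t=i\}$. Then $\mathbb E_i[T_i]=1/\pi_i$. Put
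$$Z_{ii}=\pi_i\,(\mathbb E_\pi[T_i]-1)\in[0,\infty].$$
For finite chains this equals $\sum_{t\ge0}(P^t_{ii}-\pi_i)$, the diagonal entry of the fundamental matrix [15, Chapter 2].

We measure mixing only along walks from $i$:
$$d_i(b)=\sup_{t\ge0}\ \mathbb E_i\big\|P^b(X_t,\cdot)-\pi\big\|_{TV}.$$
Since $P^t_{ix}\le\pi_x/\pi_i$, dominated convergence gives $d_i(b)\to0$. If the usual mixing time $t_{\rm mix}=\min\{t\ge1:\sup_x\|P^t(x,\cdot)-\pi\|_{TV}\le1/4\}$ is finite, then $d_i(b)\le2^{-\lfloor b/t_{\rm mix}\rfloor}$ [16, Chapter 4].

The *coverage* of $\pi$ is
$$g(s)=\sum_{x\in\Sigma}\pi_x\min(1,s\pi_x).$$
Up to a constant factor, this is the expected mass of the states seen in $s$ independent samples from $\pi$. It is nondecreasing, and
$$g(cs)\le c\,g(s)\ \ (c\ge1),\qquad g(s)\ge\pi\{x:\pi_x\ge1/s\},\qquad g(s)\ge\frac{s}{s+|\Sigma|}.\tag{1}$$
The last bound follows from $\min(1,u)\ge u/(1+u)$ and Cauchy–Schwarz.

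### 2.1 Problem Statement

The algorithm starts with the node $i$. A *query*, or step, names a node $x$ already seen and returns an independent sample from $P(x,\cdot)$. Names of nodes can only be tested for equality. Given $\Delta,\epsilon,\alpha\in(0,1)$, we want an estimate that satisfies, for every chain and with probability at least $1-\alpha$,
$$\hat\pi_i\ge\pi_i\qquad\text{and}\qquad(1-\epsilon/2)\,\hat\pi_i\le\pi_i+\epsilon\Delta\,(Z_{ii}+1/2).\tag{2}$$

For reversible chains, $P^{2t}_{ii}\ge\pi_i$ for all $t$, so returns of short walks give upper bounds on $\pi_i$. This fails in general. Take a rapidly mixing chain and attach a rarely entered, one-way tunnel that ends at $i$. The tunnel can multiply $\pi_i$ while barely changing the returns of walks shorter than it. A correct algorithm that stops early must therefore rule out such a tunnel from its own data.

### 2.2 Algorithm

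The following procedure takes $m$ walks of length $\ell$ from $i$ and tries to assemble $K$ trajectories of length $h$. The block length $b$ divides both $\ell$ and $h$. The procedure makes no queries.

---

**Splice$(b,K,h)$**

1. Cut every walk into consecutive blocks of $b$ steps.
2. For each node $x$, list the blocks that start at $x$, earliest starting time first. Break ties by the index of the walk.
3. Starting at $i$, repeatedly remove the first block in the list of the current node and follow it. After $h/b$ blocks, begin a new trajectory at $i$, without restoring any blocks.
4. Succeed when $K$ trajectories are complete. Fail if a required list is empty.

---

The order of the lists matters. At a crossing, the trajectory takes the earliest unused block, which tends to move it away from the ends of the walks.

---

**Input:** A node $i$ and parameters $\Delta,\epsilon,\alpha\in(0,1)$.

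**Initialize:** Let $\theta$ be the least power of two with $\theta\ge6/(\epsilon\Delta)$. Set $t=1$ and
$$J=\log_2(2\theta),\qquad L=\ln(2J^2/\alpha),\qquad A=4L/\epsilon,\qquad K=\lceil6L/\epsilon\rceil,$$
$$q=2\theta K,\qquad\lambda=\lceil4\ln q\rceil,\qquad B=402\lambda^2q.$$

**Step 1 (Gather Samples)** Run $B/2^t$ independent walks of length $2^t$ from $i$.

**Step 2 (Splice)** Try Splice$(b,K,2\theta)$ for $b=1,2,4,\dots,2^t$. If all attempts fail, increase $t$ by one and return to Step 1.

**Step 3 (Estimate)** Take the trajectories of the first successful attempt. From each in turn, record the lengths, truncated at $\theta$, of the excursions from $i$ that begin before time $\theta$. Call the combined list $s_1,s_2,\dots$, and set
$$\nu=\min\Big\{v:\sum_{k\le v}\ln(1+s_k/\theta)\ge A\Big\},\qquad\hat\pi_i=\frac{\nu}{\theta(A-L)}.$$

**Output:** $\hat\pi_i$, together with **0** if $\hat\pi_i\le\Delta$ and **1** otherwise.

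---

The recorded lengths of each trajectory sum to at least $\theta$, so each trajectory contributes at least $\ln2$ to the sum in Step 3. Since $K\ln2\ge A$, the index $\nu$ exists.

We write $t_{\max}$ for the final value of $t$. The longest walk has $2^{t_{\max}}$ steps, and all queries fit into fewer than $2^{t_{\max}+1}$ parallel rounds. Note that $q=\Theta(L/(\epsilon^2\Delta))$. In our bounds, $\tilde O$ hides powers of $\log q$. Constants have not been optimized.

## 3 Theoretical guarantees

We state the results here and prove them in the Appendix.

**Theorem 3.1.** *The following hold for every irreducible, aperiodic, positive recurrent MC on a countable state space, and every node $i$.*

1. **Correctness.** *With probability at least $1-\alpha$, the estimate satisfies (2). On this event, output 0 implies $\pi_i\le\Delta$, and output 1 implies*
$$0\le\frac{\hat\pi_i-\pi_i}{\hat\pi_i}\le\epsilon\,(1+Z_{ii}).$$

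2. **Convergence.** *Always $2^{t_{\max}}\le24/(\epsilon\Delta)$, and the total number of steps is*
$$O(q\log^3q)=\tilde O\!\left(\frac{\ln(1/\alpha)}{\epsilon^2\Delta}\right).$$

3. **Walk length.** *Let $b_*$ be the least power of two with $d_i(b_*)\le1/(2qB)$. With probability at least $1-1/q$,*
$$2^{t_{\max}}\le\frac{44\lambda^2b_*}{g(\lambda q/b_*)}.$$
*If $t_{\rm mix}<\infty$, the right side is $O\big(t_{\rm mix}\log^3q\,/\,g(q/t_{\rm mix})\big)$.*

The mixing time affects when the algorithm stops, but not the validity of the upper bound on $\pi_i$.

By (1), on a chain with $n$ states the walk length is, with probability at least $1-1/q$,
$$\tilde O\Big(\min\Big\{\frac1{\epsilon\Delta},\ t_{\rm mix}+t_{\rm mix}^2\,n\,\epsilon^2\Delta\Big\}\Big).\tag{3}$$
This is $\tilde O(t_{\rm mix}\sqrt n)$ for every threshold $\Delta$.

### 3.1 Splicing short walks

Theorem 3.1 rests on the next result, which is not specific to our estimator.

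**Theorem 3.2.** *Apply Splice$(b,K,h)$ to $m$ independent walks of length $\ell$ from $i$. Let $N=Kh/b$.*

**(a)** *The walks can be coupled with $K$ independent trajectories of the MC, each of length $h$ and started at $i$, so that the procedure outputs these trajectories whenever it succeeds.*

**(b)** *Let $\lambda\ge1$ be any integer. If*
$$m\ge K+2\lambda\qquad\text{and}\qquad\frac\ell b\ge\frac{201\lambda^2N}{m}+\frac{11\lambda^2}{g(\lambda N)},$$
*then the procedure fails with probability at most $56\lambda Ne^{-\lambda}+(m\ell/b)\,d_i(b)$.*

To prove (b), we generate the long trajectories first and ask how quickly the short walks uncover them. A short walk that lands on a trajectory starts to follow it, so the trajectory is uncovered from many points at once. Self-intersections can make one part wait for another. We show that long sequences of such waits are unlikely.

### 3.2 Lower bound

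The lower bound allows adaptive queries and branching. A query at $i$ has depth 1 and no parent. The *parent* of a query at $x\ne i$ is the first query of least depth among the earlier ones that returned $x$. Its *depth* is one more than that of its parent. An algorithm that uses $r$ rounds, or walks from $i$ of length at most $r$, has depth at most $r$.

**Theorem 3.3.** *Let $\pi$ be any positive probability distribution on $\Sigma$, let $i\in\Sigma$, and let $P=\mathbf 1\pi^T$. Suppose that on $P$, with probability at least $1/2$, an algorithm stops after at most $W$ queries, all of depth at most $r$, where $r$ is a positive integer.*

**(a)** *Let $\Delta=\pi_i$, $\epsilon\le1/9$ and $W\ge1/(\epsilon^2\Delta)$. If the algorithm satisfies (2) on every chain with probability at least $7/8$, then*
$$r\ge\frac1{576\,(\epsilon^2\Delta W)\,g(W)}.$$

**(b)** *Let $W\ge1/\pi_i$. Suppose only that on every chain the estimate is at least half the true value, and that on $P$ it is at most $2\pi_i$, each with probability at least $7/8$. Then*
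$$r\ge\frac1{64\,(\pi_iW)\,g(W)}.$$

This chain has $t_{\rm mix}=1$. For fixed $\alpha$ and $W=\tilde O(q)$, part (a) gives $r=\tilde\Omega(1/g(q))$, which matches Theorem 3.1. Part (b) shows that, for fixed $\epsilon$, the weaker guarantee of [1] already forces this depth.

For algorithms that sample walks, the dependence on mixing is also necessary.

**Corollary 3.4.** *Let $\tau\ge1$ be an integer and $P_\tau=(1-1/\tau)I+\mathbf 1\pi^T/\tau$, so that $t_{\rm mix}\le2\tau$. Let $\Delta=\pi_i/\tau$, $\epsilon\le1/9$ and $W\ge1/(\epsilon^2\Delta)$. Consider an algorithm that only samples walks from $i$ and satisfies (2) on every chain with probability at least $7/8$. Suppose that on $P_\tau$, with probability at least $3/4$, it takes at most $W$ steps, in walks of length at most $r$. Then*
$$r+\tau\log W=\Omega\!\left(\frac{\tau}{(\epsilon^2\Delta W)\,g(W/\tau)}\right).$$

These results exhibit a hard chain for each $\pi$ and $\tau$. They do not assert optimality on every individual chain, or for budgets much larger than $q$.

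## 4 Example applications: PageRank and MM1 Queue

Fix $\epsilon$ and $\alpha$. A PageRank chain with a constant teleportation probability has $t_{\rm mix}=O(1)$. By (3), on any directed graph with $n$ nodes the algorithm takes $\tilde O(1/\Delta)$ steps, in walks of length $\tilde O(\min\{1/\Delta,\,1+n\Delta\})$. Algorithms designed for PageRank get short walks from the known teleportation rule. Ours is not told that the chain has this form, and it remains correct on chains that do not.

The MM1 queue moves up with probability $p<1/2$ and otherwise moves down, or stays at 0. Since $\pi_0$ is a constant, $g(s)=\Omega(1)$ for $s\ge1$. The chain is reversible with an absolute spectral gap, so $\|P^b(x,\cdot)-\pi\|_{TV}\le\pi_x^{-1/2}e^{-cb}$ for some $c=c(p)>0$. Hence
$$d_i(b)\le\pi_i^{-1}e^{-cb}\sum_x\sqrt{\pi_x}.$$
For a node with $\pi_i=\Theta(\Delta)$, this gives $b_*=O(\log(1/\Delta))$. The walks then have length $O(\log^3(1/\Delta))$, although $t_{\rm mix}$ is infinite. Averaging truncated return times requires length $\Omega(1/\Delta)$.

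## 5 Summary

An upper bound on a stationary probability that is valid for every chain does not require walks as long as the return time. Splicing gives the guarantee of [1] with a walk length set by mixing and coverage. With a budget of $\tilde O(q)$ steps, this length is optimal up to logarithmic factors, in the sense of Section 3.2. The price is memory, since the walks must be stored. The splicing is a sequential computation on the stored data and needs no further access to the chain.

## Appendix: Proofs

We use two Chernoff bounds for a binomial variable $Y$ with mean $\mu$ [17, Chapter 4]:
$$\mathbb P(Y\le\mu/2)\le e^{-\mu/8},\qquad\mathbb P(Y\ge R)\le2^{-R}\quad\text{for }R\ge6\mu.\tag{4}$$

### A.1 Proof of Theorem 3.2(a)

Give each node $x$ an infinite stack of $b$-step paths of the MC from $x$, all independent. Generate the $m$ walks in rounds. In each round the walks, in order of index, read and follow the first unread entry at their current node. Each entry is selected before its value is seen, so this produces $m$ independent walks. The lists formed by Splice are exactly the parts of the stacks read in the first $\ell/b$ rounds.

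Define the *ideal splice* by running the procedure on the full stacks, starting from their tops. It never fails. It too selects each entry before seeing its value, and never reuses one. It therefore produces $K$ independent trajectories of the MC. The actual procedure agrees with it unless a list runs out. ∎

### A.2 Proof of Theorem 3.2(b)

**Reduction to independent samples.** Failure depends only on the endpoints of the $m\ell/b$ blocks. Couple these successively with independent samples from $\pi$. The probability of any disagreement is at most $(m\ell/b)\,d_i(b)$.

It thus suffices to consider stacks whose entries are independent samples from $\pi$, read for $\ell/b$ rounds. We must show that in this model the failure probability is at most $56\lambda Ne^{-\lambda}$. Set
$$\eta=\frac1{25\lambda N},\qquad M=\frac{8\lambda}\eta=200\lambda^2N,\qquad\gamma=g(1/\eta),\qquad w=\Big\lceil\frac{8\lambda}\gamma\Big\rceil\le\frac{9\lambda}\gamma.$$
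Call $x$ *heavy* if $\pi_x\ge\eta$, and *light* otherwise. For $p\ge\eta$, (4) gives
$$\mathbb P\big(\mathrm{Bin}(M,p)\le Mp/2\big)\le e^{-\lambda},\qquad\mathbb P\big(\mathrm{Bin}(N,p)\ge Mp/4\big)\le e^{-\lambda}.\tag{5}$$

Call the $N$ entries used by the ideal splice *needed*, and number them in order of use. Let entry $s$ lie in the stack of $x_s$ and have value $y_s$. Then $y_1,\dots,y_N$ are independent with law $\pi$. Also $x_s=y_{s-1}$, except at the start of a trajectory, where $x_s=i$.

Let the $m$ walks run forever. Let $F_1,F_2,\dots$ be the values of the other entries that they read, in order. Given the ideal splice, the entries it did not use are still independent with law $\pi$. So the $F_a$ are independent with law $\pi$, and independent of $(y_s)$. The first $M$ of them have been read by round
$$t_0=\lceil(M+N)/m\rceil.$$
Put $c(x)=\#\{s\le N:y_s=x\}$ and $\xi(x)=\#\{a\le M:F_a=x\}$. Call $x$ *supplied* if
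$$\xi(x)+(m-K)\mathbf 1_{\{x=i\}}\ge c(x).$$

**When an entry is read.** Every arrival at a node is followed by a departure in the next round. So the number of entries read from the stack of $x$ by round $t+1$ equals $m\mathbf 1_{\{x=i\}}$ plus the number of entries with value $x$ read by round $t$. The position of needed entry $s$ in its stack is at most
$$K\mathbf 1_{\{x_s=i\}}+\#\{p<s:y_p=x_s\}.$$
Comparing these counts gives the following rule.

> **(R)** Let $t\ge t_0$. Needed entry $s$ is read by round $t+1$ if $x_s$ is supplied, or if every needed entry $p<s$ with $y_p=x_s$ is read by round $t$.

We next establish three likely events.

**Event 1: the node $i$ and all heavy nodes are supplied.** There are at most $1/\eta$ heavy nodes. By (5), each has $\xi(x)>c(x)$ except with probability $2e^{-\lambda}$. If $i$ is light, (5) with $p=\eta$ gives $c(i)<2\lambda\le m-K$ except with probability $e^{-\lambda}$. So Event 1 fails with probability at most $(50\lambda N+1)e^{-\lambda}$.

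**Event 2: any $w$ consecutive terms of $y_1,\dots,y_N$ include a supplied node.** We may assume $w\le N$, so that $\gamma\ge8\lambda/N\ge2\eta$. Fix a window of $w$ terms and reveal them in order. Let $S_j$ be the set of its first $j$ values. Let $\sigma$ be the first $j$ with $\pi(S_j)\ge\eta$, or $\infty$ if there is none. Put
$$\zeta_j=\min\{1,\ \pi(S_j\setminus S_{j-1})/\eta\}.$$
On $\{\sigma\ge j\}$, the conditional mean of $\zeta_j$ is at least $\gamma-\pi(S_{j-1})\ge\gamma/2$. On $\{\sigma>w\}$ we have $\sum_{j\le w}\zeta_j<1$. Since $e^{-z}\le1-z/2$ on $[0,1]$,
$$\mathbb P(\sigma>w)\le e\,\mathbb E\big[e^{-\sum_{j\le w}\zeta_j};\,\sigma>w\big]\le e\,(1-\gamma/4)^w\le e^{1-2\lambda}\le e^{-\lambda}.$$

On $\{\sigma\le w\}$ let $S=S_\sigma$, and write
$$\sum_{x\in S}(c(x)-1)=D_1+D_2.$$
Here $D_1$ counts repeated values among the first $\min(\sigma,w)$ terms of the window, and $D_2$ counts all unrevealed terms of $(y_s)$ that lie in $S$.

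Each revealed term is a repeat with conditional probability less than $\eta$. So $D_1$ is stochastically dominated by $\mathrm{Bin}(N,\eta)$. Given the revealed terms, $D_2$ is dominated by $\mathrm{Bin}(N,\pi(S))$, and $\sum_{x\in S}\xi(x)$ has law $\mathrm{Bin}(M,\pi(S))$. By (5), outside an event of probability $3e^{-\lambda}$,
$$\sum_{x\in S}\xi(x)>\frac{M\pi(S)}2>\sum_{x\in S}(c(x)-1).$$
Then some $x\in S$ has $\xi(x)\ge c(x)$. Summing over windows, Event 2 fails with probability at most $4Ne^{-\lambda}$.

**Event 3: there is no long sequence of light collisions.** By such a sequence we mean indices
$$N\ge p_1>p_1'>p_2>p_2'>\dots>p_\lambda>p_\lambda'\ge1$$
such that $y_{p_j}=y_{p_j'}$ is light for each $j$, and $p_{j+1}>p_j'-w$ for $j<\lambda$.

There are at most $N(Nw)^\lambda$ choices of indices. The pairs are disjoint, so each choice meets the conditions on the values with probability
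$$\Big(\sum_{x\text{ light}}\pi_x^2\Big)^\lambda\le(\eta\gamma)^\lambda.$$
Since $Nw\eta\gamma\le9/25<1/e$, Event 3 fails with probability at most $Ne^{-\lambda}$.

**Conclusion.** All three events hold except with probability $56\lambda Ne^{-\lambda}$. Assume that they hold, and put $D=\lambda w$. Suppose that a needed entry $s_0$ is unread after round $t_0+D+1$.

Applying (R) repeatedly gives needed entries $s_0>s_1>\dots>s_D$ such that:

- entry $s_a$ is unread after round $t_0+D+1-a$;
- the node $x_{s_a}$ is not supplied;
- $y_{s_{a+1}}=x_{s_a}$ for $a<D$.

By Event 1, each $x_{s_a}$ is light and differs from $i$. Hence $x_{s_a}=y_{u_a}$, where $u_a=s_a-1$.

Split $u_0>\dots>u_D$ into maximal runs of consecutive integers. By Event 2, each run has fewer than $w$ terms, so there are more than $\lambda$ runs. For $j\le\lambda$, let $p_j$ be the least term of run $j$, and let $p_j'$ be one more than the greatest term of run $j+1$. Maximality gives $p_j'<p_j$, and the third property above gives $y_{p_j'}=y_{p_j}$. Moreover $p_j'-w<p_{j+1}<p_j'$ for $j<\lambda$. This contradicts Event 3.

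Thus every needed entry is read by round
$$t_0+\lambda w+1\le\frac{201\lambda^2N}m+\frac{11\lambda^2}\gamma\le\frac\ell b,$$
where we used $\gamma\ge g(\lambda N)$. The procedure succeeds. ∎

### A.3 Proof of Theorem 3.1

**Lemma A.1.** *Applied to $K$ independent trajectories of length $2\theta$ from $i$, Step 3 gives an estimate that violates (2) with probability at most $2e^{-L}$.*

*Proof.* By the strong Markov property, the recorded lengths can be generated from one independent sequence $s_k\sim\min(T_i,\theta)$. We pass to the next trajectory whenever the lengths assigned to the current one sum to at least $\theta$. Write $Y_k=\ln(1+s_k/\theta)$.

Let $v=\lfloor\theta\pi_i(A-L)\rfloor$. Since $\mathbb E[e^{Y_k}]\le1+1/(\theta\pi_i)$, Markov's inequality gives
$$\mathbb P(\hat\pi_i<\pi_i)\le\mathbb P(\nu\le v)\le e^{-A+v/(\theta\pi_i)}\le e^{-L}.$$

For the other inequality we may assume $Z_{ii}<\infty$. Stationarity gives $\pi_i\,\mathbb P_i(T_i\ge k)=\mathbb P_\pi(T_i=k)$. Multiplying by $2k-1$ and summing yields
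$$\rho:=\pi_i^2\,\mathbb E_i[T_i^2]=2Z_{ii}+\pi_i.$$
By Jensen's inequality, $\rho\ge1$. Put $U=T_i/\theta$. Then
$$\mathbb E[1-e^{-Y_k}]=\mathbb E_i\frac{\min(U,1)}{1+\min(U,1)}\ge\mathbb E_i\frac U{1+2U}\ge\frac{(\mathbb E_iU)^2}{\mathbb E_iU+2\,\mathbb E_iU^2}=\frac1{\theta\pi_i+2\rho},$$
where the second inequality is Cauchy–Schwarz. For $v'=\lceil(A+L)(\theta\pi_i+2\rho)\rceil$, it follows that
$$\mathbb P(\nu>v')\le e^A\big(\mathbb E[e^{-Y_1}]\big)^{v'}\le e^{-L}.$$
Now $v'\le(A+L)(\theta\pi_i+3\rho)$ and $(A-L)/(A+L)\ge1-\epsilon/2$. So on $\{\nu\le v'\}$,
$$(1-\epsilon/2)\,\hat\pi_i\le\pi_i+3\rho/\theta\le\pi_i+\epsilon\Delta\,(Z_{ii}+1/2).\qquad∎$$

**Part 2.** When $t=J$ and $b=2\theta$, each walk is a single block starting at $i$. There are at least $K$ walks, so this attempt succeeds. Hence $2^{t_{\max}}\le2\theta\le24/(\epsilon\Delta)$. Each iteration takes $B$ steps, and $JB=O(q\log^3q)$.

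**Part 1.** Imagine that all attempts $(t,b)$ with $t\le J$ are carried out. There are $J(J+3)/2\le J^2$ of them, since $J\ge4$. By Theorem 3.2(a) and Lemma A.1, the probability that a given attempt both succeeds and yields an estimate violating (2) is at most $2e^{-L}$. This bound does not condition on success. A union bound gives total failure probability at most $2J^2e^{-L}=\alpha$.

On output 0, (2) gives $\pi_i\le\hat\pi_i\le\Delta$. On output 1, divide the second inequality of (2) by $\hat\pi_i>\Delta$.

**Part 3.** Let $\ell$ be the least power of two with $\ell\ge22\lambda^2b_*/g(\lambda q/b_*)$. If $\ell\ge2\theta$, the claim follows from Part 2.

Otherwise consider the attempt with walk length $\ell$ and block length $b_*$. It has $N=q/b_*$ and $m=B/\ell\ge K+2\lambda$. Furthermore,
$$\frac{201\lambda^2N}m=\frac\ell{2b_*}\qquad\text{and}\qquad\frac{11\lambda^2}{g(\lambda N)}\le\frac\ell{2b_*}.$$
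By Theorem 3.2(b), this attempt fails with probability at most $56\lambda q^{-3}+B\,d_i(b_*)\le1/q$, where we used $q\ge96$. This proves the first bound.

If $t_{\rm mix}<\infty$, then $b_*\le2t_{\rm mix}\lceil\log_2(2qB)\rceil=O(\lambda t_{\rm mix})$. By (1), $g(\lambda q/b_*)=\Omega(g(q/t_{\rm mix}))$, which gives the second bound. ∎

### A.4 Proof of Theorem 3.3

**The tunnel chain.** Fix $\delta\in(0,1)$ and integers $k\ge r$ and $n'$. Form $P'$ by adding nodes $(j,u)$, with *level* $1\le j\le k$ and $1\le u\le n'$. The transitions are as follows.

- From $\Sigma$, move to a sample from $\pi$ with probability $1-\delta$. Otherwise move to a uniform node of level 1.
- From level $j<k$, move to a uniform node of level $j+1$.
- From level $k$, return to $\Sigma$ according to an exit law chosen below.

This chain is irreducible, aperiodic and positive recurrent. Its stationary distribution $\pi'$ gives mass $1/(1+\delta k)$ to $\Sigma$ and mass $\delta/(1+\delta k)$ to each level.

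**Coupling.** Make the algorithm abort before it exceeds $W$ queries or depth $r$. For $a\le W$, take independent $Y_a\sim\pi$, $\chi_a\sim\mathrm{Bernoulli}(\delta)$, and $U_a$ uniform on $\{1,\dots,n'\}$. Use the same internal randomness in the runs on $P$ and $P'$.

On $P$, answer query $a$ by $Y_a$. On $P'$, answer a query in $\Sigma$ by $Y_a$ if $\chi_a=0$ and by $(1,U_a)$ otherwise. Answer a query at level $j<k$ by $(j+1,U_a)$.

In the run on $P$, call query $a$ *marked* if $\chi_a=1$ or its parent is marked. Call it *repeated* if $Y_a=i$ or $Y_a=Y_{a'}$ for some other $a'\le W$.

Suppose that no query is both marked and repeated, and that the $U_a$ are distinct. Then, by induction on the queries, the two runs see the same pattern of equalities. Unmarked queries return the same nodes in both runs. Marked queries return, in both runs, nodes that differ from $i$ and from every other answer. On $P'$ these are exactly the tunnel nodes returned. Level $k$ is never queried, because such a query would have depth greater than $k\ge r$. So the two runs have the same outcome.

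The run on $P$ is independent of $(\chi_a)$. Given $(Y_a)$ and the internal randomness, each query is therefore marked with probability at most $r\delta$. Each index $a$ is repeated with probability at most $\pi_i+g(W)\le2g(W)$, since $W\pi_i\ge1$. Thus the outcomes differ with probability at most $2r\delta Wg(W)+W^2/n'$.

In each part we give an event that has probability at least $3/8$ on $P$ and at most $1/8$ on $P'$, for every $n'$. Letting $n'\to\infty$ then gives
$$r\ge\frac1{8\,\delta\,W\,g(W)}.\tag{6}$$

**Part (a).** Let $k=\lfloor1/(4\epsilon\pi_i)\rfloor\ge1/(8\epsilon\pi_i)$. If $r>k$, then $r>1/\pi_i\ge1/g(W)$ and we are done.

Otherwise take $\delta=9\epsilon/k\le72\epsilon^2\pi_i$ and exit law $\pi$. Then
$$\pi_i'=\frac{\pi_i}{1+9\epsilon}\le\pi_i\,(1-9\epsilon/2).$$
All rows of $P'$ indexed by $\Sigma$ are equal, so $\mathbb E_x[T_i]=1/\pi_i'$ for $x\in\Sigma$. From the tunnel, the mean is larger by at most $k$. Hence
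$$Z'_{ii}\le1+\pi_i\delta k^2\le13/4.$$
On $P'$, (2) therefore implies
$$(1-\epsilon/2)\,\hat\pi_i\le\pi_i\,(1-9\epsilon/2+15\epsilon/4)=\pi_i\,(1-3\epsilon/4),$$
so $\hat\pi_i<\pi_i$. On $P$, (2) implies $\hat\pi_i\ge\pi_i$. The required event is that the algorithm stops without aborting and outputs $\hat\pi_i\ge\pi_i$. Now apply (6).

**Part (b).** Let $\delta=8\pi_i$. If $r\delta\ge1$, the claim holds because $Wg(W)\ge1$.

Otherwise take $k=r$ and let the tunnel exit to $i$. Then $\pi_i'\ge\delta/(1+\delta r)>4\pi_i$. The required event is that the algorithm stops without aborting and outputs $\hat\pi_i\le2\pi_i$. Again apply (6). ∎

### A.5 Proof of Corollary 3.4

Given any chain $Q$, run the algorithm on $(1-1/\tau)I+Q/\tau$. Simulate each step by querying $Q$ with probability $1/\tau$ and staying in place otherwise. The lazy chain has the same stationary distribution, and its value of $Z_{ii}$ is $\tau$ times that of $Q$. So the simulation satisfies (2) for $Q$ with threshold $\tau\Delta$, with probability at least $7/8$.

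Now take $Q=\mathbf 1\pi^T$, so that $\tau\Delta=\pi_i$. By Markov's inequality, the first $W$ steps make at most $W'=8W/\tau$ queries, except with probability $1/8$. By (4) and a union bound, each of the first $W$ walks makes at most
$$r'=\lceil6r/\tau+\log_2(8W)\rceil$$
queries in its first $r$ steps, except with total probability $1/8$.

Thus, with probability at least $1/2$, the simulation uses at most $W'$ queries, of depth at most $r'$. The claim follows from Theorem 3.3(a) and $g(W')\le8g(W/\tau)$. ∎
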